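# The least slope of a DAE relaxation for quadratic convergence of an inexact SQP method

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Houska and Diehl showed that multiple shooting for differential algebraic equations (DAE) can omit all sensitivities with respect to the algebraic states and still converge quadratically. Their relaxation function keeps a fixed slope as the consistency residual $\gamma$ tends to zero. We determine how much slope their iteration needs. We consider smooth, equality constrained index-one problems with a regular solution, exact integration, and continuous relaxation functions of size $O(\|\gamma\|)$.

Suppose that the sensitivity kernels of the problem are holomorphic in a simply connected domain $\Omega$, and that the slope is at most $(c+o(1))\|\gamma\|\log^2\|\gamma\|$. Then the supremum of the worst-case R-orders is
$$\min\Big\{2,\sqrt{2+2\kappa_\Omega\sqrt c}\Big\},$$
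where $\kappa_\Omega$ is given by a conformal map and a Nikolskii constant. We also find the best order for kernels of finite smoothness and for relaxations with a bounded number of sign changes. A relaxation built from Legendre polynomials gives q-quadratic convergence for all real analytic problems of the above kind, although all of its time derivatives tend to zero with $\gamma$.

KEY WORDS: DAE relaxation; inexact SQP methods; multiple shooting; order of convergence; Nikolskii constant

## 1. INTRODUCTION

Direct multiple shooting [1] integrates the dynamics of an optimal control problem on several intervals and leaves the matching of the pieces to a nonlinear programming method. For a DAE, the iterates usually violate the algebraic equation $g=0$ at the nodes. A standard remedy is to integrate $g=\vartheta(\gamma,\tau)$ instead, where $\gamma$ is the residual at the node, $\tau\in[0,1]$ is the local time, and $\vartheta(\gamma,0)=\gamma$. The classical relaxation functions are $\gamma$ and $\gamma e^{-5\tau}$ [2, 3].

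Houska and Diehl [4] introduced the function
$$\vartheta(\gamma,\tau)=\gamma\,(1-\tau)^{\,b+a/\|\gamma\|},\qquad a>0,\quad b\ge1. \tag{1}$$
They proved that, with this choice, sequential quadratic programming (SQP) remains q-quadratically convergent when all derivatives of the flow with respect to $\gamma$ are dropped. The price is a boundary layer: as $\gamma\to0$, the slope of (1) at $\tau=0$ tends to $a$, and the second derivative grows like $a^2/\|\gamma\|$. Their experiments show that a large $a$ slows down the integrator, while a small $a$ costs iterations.

This leads to the question of this paper. *Among all relaxation functions, how small can the slope be if the iteration is to converge quadratically, and which order remains if the slope is smaller?*

Our answer has two parts. First, we solve an extremal problem for functions of bounded slope. Second, we convert its solution into matching upper and lower bounds on the order of the iteration. Under the assumptions of Section 2, the results are as follows.

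| Kernels of the problem | Slope allowed | Supremum of the worst-case R-order |
|---|---|---|
| holomorphic in $\Omega$ | $(c+o(1))\Vert\gamma\Vert\log^2\Vert\gamma\Vert$ | $\min\{2,\sqrt{2+2\kappa_\Omega\sqrt c}\}$ |
| of class $C^\ell$ | $O(\Vert\gamma\Vert^{1-\sigma})$ | $\min\{2,\sqrt{2+2(\ell+1)\sigma}\}$ |
| holomorphic in $\Omega$ | $O(\Vert\gamma\Vert^{1-\sigma})$, at most $\ell$ sign changes | $\min\{2,\sqrt{2+2(\ell+1)\sigma}\}$ |

Thus, the nonvanishing slope of (1) is necessary for relaxations that do not change sign. With oscillation and analytic data, it can be reduced to order $\|\gamma\|\log^2\|\gamma\|$, and no further. Each limit on the order is witnessed by one fixed problem and by infinite sequences of iterates that start arbitrarily close to its solution.

The closest earlier work is [4], which gives sufficient conditions for quadratic convergence. We know of no earlier necessary conditions on relaxation functions. Other SQP methods with inexact Jacobians use adjoints, quasi-Newton updates, or iterated sensitivities [5, 6], and thus change the iteration, which we keep fixed. The two-step convergence found below has a well-known analogue for projected Hessian methods [7]. The asymptotics and the duality of Nikolskii constants are taken from Dai, Gorbachev, and Tikhonov [8, 9]. Conformal transplantation from an ellipse is familiar from quadrature [10].

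Section 2 states the method and the assumptions. Section 3 treats the extremal problems, and Section 4 proves the convergence results. Section 5 applies them to explicit relaxation functions, and Section 6 concludes.

## 2. RELAXED DISCRETIZATION OF DAE OPTIMIZATION PROBLEMS

We consider the DAE
$$\dot x=f(t,x,z,u,p),\qquad 0=g(t,x,z,u,p),\qquad t\in[0,m],$$
with $z\in\mathbb R^{n_z}$, a parameter $p$, and controls $u=u_i$ on $[i,i+1]$. The vector $\alpha$ collects the differential node values $s_0,\dots,s_m$, the controls, and $p$. The vector $\beta$ collects the algebraic node values $\beta_0,\dots,\beta_m$. The objective is $F(\alpha,\beta)$. The function $G(\alpha,\beta)$ consists of the boundary conditions $r(s_0,s_m,p)$ and the residuals
$$\gamma_i:=g(i,s_i,\beta_i,u_i,p),\qquad i=0,\dots,m,\quad u_m:=u_{m-1}.$$

For $v_i\in C([0,1];\mathbb R^{n_z})$, let $X_i(\alpha,v_i)$ be the value $x(i+1)$ obtained from
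$$\dot x=f(t,x,z,u_i,p),\qquad g(t,x,z,u_i,p)=v_i(t-i),\qquad x(i)=s_i. \tag{2}$$
Let $H(\alpha,v)$ have the blocks $s_{i+1}-X_i(\alpha,v_i)$. With $w=(\alpha,\beta,\lambda,\mu)$, we put
$$\Psi(w,v):=\nabla_w\big[F(\alpha,\beta)+\lambda^TG(\alpha,\beta)+\mu^TH(\alpha,v)\big].$$
Then $\Psi(w,0)=0$ is the Karush–Kuhn–Tucker (KKT) system of the unrelaxed problem.

We call the problem *regular*, with solution $w^*$, if the following conditions hold.

- The functions $F$ and $r$ are of class $C^3$. The functions $f$ and $g$ are continuous, together with their derivatives in $(x,z,u,p)$ up to order three.
- We have $\Psi(w^*,0)=0$, and $g_z$ is invertible along the corresponding trajectories, which start at $(s_i^*,\beta_i^*)$.
- The matrix $\partial_w\Psi(w^*,0)$ is invertible.

The last condition follows from linear independence of the constraints and second order sufficiency. We always solve (2) on the branch near the optimal trajectory. By the implicit function theorem in Banach spaces, $X_i$ is of class $C^3$ near $(\alpha^*,0)$, so $\Psi$ is of class $C^2$ near $(w^*,0)$.

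A *relaxation function* is a continuous map $\vartheta(\gamma,\tau)\in\mathbb R^{n_z}$, defined for small $\gamma\in\mathbb R^{n_z}$ and $\tau\in[0,1]$, such that
$$\vartheta(\gamma,0)=\gamma,\qquad \max_\tau\|\vartheta(\gamma,\tau)\|=O(\|\gamma\|). \tag{3}$$
Its *slope* $S(\gamma)\in[0,\infty]$ is the Lipschitz constant of $\vartheta(\gamma,\cdot)$. The method of [4] is the iteration
$$w^{k+1}=w^k-\partial_w\Psi(w^k,v^k)^{-1}\Psi(w^k,v^k),\qquad v_i^k:=\vartheta(\gamma_i^k,\cdot). \tag{4}$$
It never differentiates $\vartheta$, and we assume no differentiability in $\gamma$.

Write $\delta_k:=\|w^k-w^*\|$. The *order* of (4) on a problem is the supremum of all $\nu>1$ with the following property: every sequence started in some neighborhood of $w^*$ satisfies $\delta_k\le\exp(-\nu^k)$ for all large $k$. This is the local R-order [11]. The *worst-case order* on a class of problems is the infimum of the orders over the class. The method is *q-quadratic* if $\delta_1\le C\delta_0^2$ for all $w^0$ near $w^*$.

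Finally, let $W_i$ be the transition matrix of $f_x-f_zg_z^{-1}g_x$ along the solution of (2) with $v_i=0$, in local time. Variation of constants gives
$$\partial_vX_i(\alpha,0)\,v_i=\int_0^1B_i(\alpha,\tau)v_i(\tau)\,d\tau,\qquad B_i(\alpha,\tau):=W_i(1,\tau)f_zg_z^{-1}. \tag{5}$$
The *kernels* of the problem are the scalar entries of $B_i(\alpha^*,\cdot)$ and $\partial_\alpha B_i(\alpha^*,\cdot)$. They are of class $C^\ell$ if $f,g\in C^{\ell+3}$, and real analytic on $[0,1]$ if $f$ and $g$ are real analytic. For a linear space $\mathcal K\subset C[0,1]$, we denote by $\mathcal P(\mathcal K)$ the class of regular problems whose kernels lie in $\mathcal K$.

## 3. EXTREMAL PROPERTIES OF RELAXATION FUNCTIONS

A *profile* is a function $\phi\in C[0,1]$ with $\phi(0)=1$. For $\gamma\ne0$, a relaxation function has the profile
$$\phi_\gamma:=\gamma^T\vartheta(\gamma,\cdot)/\|\gamma\|^2,$$
whose Lipschitz constant is at most $S(\gamma)/\|\gamma\|$. By the sign changes of $\vartheta$ we mean those of $\phi_\gamma$.

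If a real Banach space $\mathcal K$ is continuously embedded in $C[0,1]$, we put
$$\|\phi\|_*:=\sup\Big\{\int_0^1K\phi\,d\tau:\ \|K\|_{\mathcal K}\le1\Big\}.$$
This section determines how small $\|\phi\|_*$ can be for a profile with Lipschitz constant at most $L$. For such a profile and every $Q\in C^1[0,1]$ with $Q(0)=1$ and $Q(1)=0$, integration by parts gives
$$-\int_0^1Q'\phi\,d\tau=1+\int_0^1Q\phi'\,d\tau\ \ge\ 1-L\|Q\|_{L^1}. \tag{6}$$

We recall some classical facts [12, 13]. Let $\Pi_N$ be the real polynomials of degree at most $N$. Let $P_j$ be the Legendre polynomials on $[0,1]$, normalized by $P_j(0)=1$. They satisfy
$$|P_j|\le1,\qquad P_j(1)=(-1)^j,\qquad \max|P_j'|=j(j+1),\qquad \int_0^1P_j^2\,dt=\frac1{2j+1}.$$
Expansion in this basis shows that
$$\max_{[0,1]}|R|\le(N+1)^2\|R\|_{L^1}\qquad(R\in\Pi_N). \tag{7}$$

For $\rho>1$, let $E_\rho:=\{t\in\mathbb C:|t|+|t-1|<(\rho+\rho^{-1})/2\}$. We use two theorems of Bernstein.

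- **(B1)** Every $R\in\Pi_N$ satisfies $|R|\le\rho^N\max_{[0,1]}|R|$ on $E_\rho$.
- **(B2)** If $K$ is holomorphic in $E_\rho$ and real on $[0,1]$, its uniform distance on $[0,1]$ from $\Pi_{N-1}$ is $O(\tilde\rho^{-N})$ for every $\tilde\rho\in(1,\rho)$.

We also need the constants
$$C_N:=\max\{R(0):R\in\Pi_N,\ \|R\|_{L^1[0,1]}=1\}.$$
These are the $L^1$–$L^\infty$ Nikolskii constants for spherical polynomials on the two-sphere with normalized measure [9, Section 4]. By [8], see also [9, Theorems A and 1.2], the limit
$$\Lambda:=\lim_{N\to\infty}C_N/N^2 \tag{8}$$
exists and is at least $1/4$. Gorbachev [14] computed $\Lambda=0.28214\ldots$; our proofs do not use this value.

Now let $\Omega\ne\mathbb C$ be a simply connected domain that contains $[0,1]$ and is symmetric about the real axis. As $\rho$ increases from $1$ to $\infty$, the hyperbolic distance between $0$ and $1$ in $E_\rho$ decreases continuously from $\infty$ to $0$. Hence, there are a unique $\rho$ and a unique conformal map $\chi:E_\rho\to\Omega$ with $\chi(0)=0$ and $\chi(1)=1$. By uniqueness, $\chi$ commutes with conjugation, so it is an increasing diffeomorphism of $[0,1]$. We define
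$$\kappa_\Omega:=\sqrt{\chi'(0)/\Lambda}\ \log\rho. \tag{9}$$
In particular, $\kappa_{E_\rho}=\Lambda^{-1/2}\log\rho$.

Let $\mathcal H_\Omega$ be the space of holomorphic functions on $\Omega$ that are real on $[0,1]$. Let $\mathcal K_\Omega\subset\mathcal H_\Omega$ consist of the derivatives $Q'$ of bounded $Q\in\mathcal H_\Omega$ with $Q(1)=0$. With the norm $\sup_\Omega|Q|$, it is a Banach space that is continuously embedded in $C[0,1]$.

**Lemma 3.1**
Let $\kappa>\kappa_\Omega$ and $\mathcal K=\mathcal K_\Omega$. For all sufficiently large $L$, every profile with Lipschitz constant at most $L$ satisfies $\|\phi\|_*\ge e^{-\kappa\sqrt L}$.

*Proof*
Fix $\theta$ with $\sqrt{\chi'(0)/\Lambda}<\theta<\kappa/\log\rho$. Put $N:=\lceil\theta\sqrt L\rceil$ and $n:=\lceil\sqrt N\rceil$. Choose $R\in\Pi_N$ with $R(0)=1$ and $\|R\|_{L^1}=1/C_N\le1$, and define $Q\in\mathcal H_\Omega$ by
$$Q(\chi(t)):=(1-t)^nR(t).$$
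Then $Q(0)=1$ and $Q(1)=0$. The substitution $\tau=\chi(t)$ and (8) give, as $L\to\infty$,
$$L\|Q\|_{L^1}\le\frac{L}{C_N}\max_{t\in[0,1]}(1-t)^n\chi'(t)\ \longrightarrow\ \frac{\chi'(0)}{\Lambda\theta^2}<1.$$
By (6), $-\int Q'\phi$ is therefore bounded below by a positive constant that is independent of $\phi$ and of large $L$. By (7) and (B1),
$$\sup_\Omega|Q|\le(N+1)^2\rho^{N+n}=\exp\big((\theta\log\rho+o(1))\sqrt L\big).$$
Since $\theta\log\rho<\kappa$, the claim follows. □

The next lemma shows that the exponent is sharp. The profiles must be uniformly bounded in order to meet (3), and we achieve this with a localizing factor.

**Lemma 3.2**
Let $0<\kappa<\kappa_\Omega$. There is a uniformly bounded family of profiles $\phi^L$, $L\ge L_0$, continuous in $(L,\tau)$, such that $\phi^L$ has Lipschitz constant at most $L$ and
$$\int_0^1K\phi^L\,d\tau=O\big(e^{-\kappa\sqrt L}\big)\qquad\text{for every }K\in\mathcal H_\Omega.$$

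*Proof*
Choose $\theta,\epsilon>0$ with $\theta\log\rho>\kappa$ and $(1+2\epsilon)^2\theta^2\Lambda<\chi'(0)$. For an integer $N\ge1$, let $n:=\lceil\epsilon N\rceil$ and
$$q_n(t):=\Big[\frac1{(n+1)^2}\sum_{j=0}^n(2j+1)P_j(t)\Big]^2=\Big[\frac{P_n(t)-P_{n+1}(t)}{2(n+1)t}\Big]^2.$$
The second equality is the Christoffel–Darboux formula. The two expressions show that
$$q_n(0)=1,\qquad 0\le q_n(t)\le\min\Big\{1,\frac1{(n+1)^2t^2}\Big\},\qquad \int_0^1q_n\,dt=\frac1{(n+1)^2}. \tag{10}$$

By the Hahn–Banach theorem, there is $\psi\in L^\infty[0,1]$ with $\|\psi\|_\infty=C_{N+2n}$ such that $\int_0^1R\psi\,dt=R(0)$ for all $R\in\Pi_{N+2n}$. Define
$$\varphi_N(t):=\int_t^1q_n(s)\psi(s)\,ds.$$
Then $\varphi_N(0)=q_n(0)=1$. If $R\in\Pi_N$ and $R(0)=0$, integration by parts yields
$$\int_0^1R'\varphi_N\,dt=\int_0^1Rq_n\psi\,dt=R(0)q_n(0)=0.$$
Thus $\varphi_N$ is orthogonal to $\Pi_{N-1}$. By (7) and (10),
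$$|\varphi_N|\le\frac{(N+2n+1)^2}{(n+1)^2}\le(2+1/\epsilon)^2.$$
By (8) and (10), the Lipschitz constant of $\varphi_N\circ\chi^{-1}$ is at most
$$C_{N+2n}\max_{[0,1]}\frac{q_n}{\chi'}=\Big(\frac{(1+2\epsilon)^2\Lambda}{\chi'(0)}+o(1)\Big)N^2.$$

Extend $\varphi_N$ to real $N\ge1$ by linear interpolation in the index, and put $\phi^L:=\varphi_{\theta\sqrt L}\circ\chi^{-1}$. Its Lipschitz constant is at most $L$ for large $L$.

For $K\in\mathcal H_\Omega$, the function $(K\circ\chi)\chi'$ is holomorphic in $E_\rho$. Orthogonality, the uniform bound, and (B2) give
$$\int_0^1K\phi^L\,d\tau=\int_0^1(K\circ\chi)\,\chi'\,\varphi_{\theta\sqrt L}\,dt=O\big(\tilde\rho^{-\theta\sqrt L}\big).$$
It remains to choose $\tilde\rho<\rho$ with $\theta\log\tilde\rho\ge\kappa$. □

For kernels of finite smoothness, or with few sign changes, the decay is only algebraic.

**Lemma 3.3**
For every integer $\ell\ge0$, there is $c_\ell>0$ such that the following statements hold for $L\ge1$.

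(*i*) For $\mathcal K=C^\ell[0,1]$, every profile with Lipschitz constant at most $L$ satisfies $\|\phi\|_*\ge c_\ell L^{-\ell-1}$.

(*ii*) If this profile has at most $\ell$ sign changes, the same bound holds for $\mathcal K=\Pi_\ell$ with the maximum norm.

(*iii*) There is a uniformly bounded family of profiles $\phi^L$, continuous in $(L,\tau)$, with at most $\ell$ sign changes and Lipschitz constant $O(L)$, such that $\int_0^1K\phi^L\,d\tau=O(L^{-\ell-1})$ for every $K\in C^\ell[0,1]$.

*Proof*
For (*i*), use (6) with $Q(\tau)=\max\{0,1-L\tau\}^{\ell+2}$. Here $L\|Q\|_{L^1}\le1/3$ and $\|Q'\|_{C^\ell}=O(L^{\ell+1})$.

For (*ii*), there are zeros $\tau_1,\dots,\tau_n$ of $\phi$, with $n\le\ell$, such that $K(\tau):=\prod_j(\tau_j-\tau)$ satisfies $K\phi\ge0$. We have $|K|\le1$, and $\tau_j\ge1/L$ for all $j$. On $[0,1/(2L)]$, it follows that $\phi\ge1/2$ and $K\ge(2L)^{-\ell}$. Hence $\int K\phi\ge\frac12(2L)^{-\ell-1}$.

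For (*iii*), let $U:=(P_\ell+P_{\ell+1})/2$ on $[0,1]$ and $U:=0$ on $(1,\infty)$. Then $U(0)=1$ and $U(1)=0$. The function $U$ has at most $\ell$ sign changes and is orthogonal to all polynomials of degree less than $\ell$. Put $\phi^L(\tau):=U(L\tau)$. Up to such a polynomial, $K$ is $O(L^{-\ell})$ on $[0,1/L]$, which proves the estimate. □

## 4. CONVERGENCE ORDER OF THE INEXACT SQP METHOD

We start with a sufficient condition. It rests on the fact that (4) linearizes the consistency conditions exactly, so that the residual is of second order after one step.

**Theorem 4.1**
Consider a regular problem and a relaxation function. Let $d\in[1,2]$ be such that
$$\int_0^1K(\tau)\vartheta(\gamma,\tau)\,d\tau=O(\|\gamma\|^d)\qquad\text{for every kernel }K\text{ of the problem}. \tag{11}$$
Then (4) is well defined near $w^*$, satisfies $\delta_{k+2}\le C\delta_k^2$, and has order at least $\sqrt{2d}$. If $d=2$, it is q-quadratic. Condition (11) always holds with $d=1$.

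*Proof*
Let $\Gamma_k:=\max_{i<m}\|\gamma_i^k\|$. Near $w^*$, we have $\|v^k\|_\infty\le C\Gamma_k\le C'\delta_k$ by (3), so $\partial_w\Psi(w^k,v^k)$ has a bounded inverse. Taylor expansion in $w$ and then in $v$ gives
$$\partial_w\Psi(w^k,v^k)(w^{k+1}-w^*)=-\Psi(w^*,v^k)+O(\delta_k^2)=-\partial_v\Psi(w^*,0)v^k+O(\delta_k^2).$$
By (5), the components of $\partial_v\Psi(w^*,0)v^k$ are fixed linear combinations of the components of the integrals in (11), taken at $\gamma=\gamma_i^k$. Therefore,
$$\delta_{k+1}\le C(\delta_k^2+\Gamma_k^d). \tag{12}$$
In particular, $\delta_{k+1}\le C\delta_k$. The step solves the linearization of $G=0$, so that
$$\Gamma_{k+1}\le C\|w^{k+1}-w^k\|^2\le C'\delta_k^2. \tag{13}$$

Put $\nu:=\sqrt{2d}$ and $m_k:=\max\{\delta_k,\Gamma_k^{\nu/2}\}$. Then (12) and (13) imply $m_{k+1}\le Cm_k^\nu$. If $w^0$ is close enough to $w^*$, induction shows that the iterates stay near $w^*$ and that $m_k\le\exp(-\nu^k)$.

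The two-step estimate follows by inserting (13) into (12). For $d=2$, (12) gives $\delta_{k+1}\le C\delta_k^2$. The last assertion follows from (3). □

All negative results use one family of test problems. Let $K\in C[0,1]$, let $\mathbf e_j$ be a unit coordinate vector in $\mathbb R^{n_z}$, and take $m=1$ with scalar $x$, $u$, and $p$:
$$\begin{aligned}
\text{minimize}\quad&\tfrac12u_0^2+\tfrac13u_0^3\\
\text{subject to}\quad&\dot x=K(t)\,\mathbf e_j^T(z+p^2\mathbf e_1),\qquad 0=z+p^2\mathbf e_1,\\
&x(0)=0,\qquad x(1)=p.
\end{aligned} \tag{14}$$
The constraints do not involve $u_0$, and their Jacobian in the remaining primal variables is square and invertible. Thus (14) is regular, with the strict local minimizer $w^*=0$. Its kernels are $K$ and $0$.

The linearized constraints and the separate equation for $u_0$ show that one step of (4) gives
$$p^+=\int_0^1K(\tau)\,\mathbf e_j^T\vartheta(\gamma_0,\tau)\,d\tau,\qquad \gamma_0^+=(p^+-p)^2\mathbf e_1,\qquad u_0^+=\frac{u_0^2}{1+2u_0}. \tag{15}$$

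**Theorem 4.2**
Let $\mathcal K$ be a real Banach space that is continuously embedded in $C[0,1]$, and let $\vartheta$ be a relaxation function.

(*i*) The method is q-quadratic on every problem in $\mathcal P(\mathcal K)$ if, and only if,
$$\max_j\|\mathbf e_j^T\vartheta(\gamma,\cdot)\|_*=O(\|\gamma\|^2). \tag{16}$$
Condition (16) is already necessary for the problems (14) with $K\in\mathcal K$.

(*ii*) Let $d\ge1$, and suppose that $\|\phi_{\xi\mathbf e_1}\|_*\ge\xi^{\,d-1+o(1)}$ as $\xi\downarrow0$. Then there is $K\in\mathcal K$ such that the order on (14), with $j=1$, is at most $\min\{2,\sqrt{2d}\}$.

*Proof*
In (*i*), sufficiency follows from Theorem 4.1. For necessity, start (14) at $\beta_0=\gamma$ with all other variables zero. By (15), q-quadratic convergence gives $\int K\,\mathbf e_j^T\vartheta(\gamma,\cdot)=O(\|\gamma\|^2)$ for each $K\in\mathcal K$ and each $j$. By (3), these bounds extend to a ball of values $\gamma$ that is independent of $K$. The uniform boundedness principle yields (16).

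In (*ii*), the recursion for $u_0$ shows that the order is at most 2 for every $K$. We prove the other bound in three steps.

*Step 1: choice of the problem.* Put $\zeta_n:=e^{-n^2}$ for large $n$, and let
$$l_n(K):=\int_0^1K(\tau)\,\mathbf e_1^T\vartheta(\zeta_n\mathbf e_1,\tau)\,d\tau.$$
By assumption, $\|l_n\|\ge\zeta_n^{d+o(1)}$. We use a gliding hump construction as in [15]. Choose $K_n$ with $\|K_n\|_{\mathcal K}\le1$ and $l_n(K_n)\ge\frac23\|l_n\|$, and put $K:=\sum_n\pm3^{-n}K_n$. The signs are chosen successively, so that the value of $l_n$ on the $n$th term does not have the opposite sign to its value on the sum of the earlier terms. The later terms have total norm at most $\frac12 3^{-n}$. Hence,
$$|l_n(K)|\ge\tfrac16\,3^{-n}\|l_n\|\ge\zeta_n^{d+o(1)}.$$

The function $\Theta(\xi):=\int_0^1K\,\mathbf e_1^T\vartheta(\xi\mathbf e_1,\cdot)\,d\tau$ is continuous and satisfies $|\Theta(\xi)|\le C\xi$ for small $\xi\ge0$. Fix $\nu>\sqrt{2d}$. For small $\xi'>0$, let $\zeta$ be the largest $\zeta_n$ that does not exceed $(\xi')^{1/\nu^2}$. Since $\log\zeta_{n+1}/\log\zeta_n\to1$ and $d/\nu^2<1/2$, we have
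$$\zeta\le(\xi')^{1/\nu^2},\qquad |\Theta(\zeta)|\ge2\sqrt{\xi'}. \tag{17}$$

*Step 2: backward steps.* Given small $\xi_{-1},\xi_0\ge0$, start (14) at $p=\Theta(\xi_{-1})$ and $\beta_0=(\xi_0-p^2)\mathbf e_1$, with all other variables zero. By (15), $\gamma_0^k=\xi_k\mathbf e_1$, where
$$(\xi_k,\xi_{k+1})=T(\xi_{k-1},\xi_k),\qquad T(\xi,\xi'):=\big(\xi',\,(\Theta(\xi')-\Theta(\xi))^2\big).$$
For small $\eta\in(0,1)$, the continuous map $T$ sends $[0,\eta]^2$ into itself, and $\|T^2y\|_\infty\le\frac12\|y\|_\infty$ on this square. Define
$$M(\xi,\xi'):=\max\{\xi,(\xi')^{1/\nu}\}.$$
We claim that, for small $\eta$, every $y=(\xi,\xi')\in[0,\eta]^2$ has a preimage $y^-=(\xi^-,\xi)$ under $T$ with
$$M(y^-)\le M(y)^{1/\nu}. \tag{18}$$

If $\xi'=0$, take $\xi^-=\xi$. Otherwise, the function $|\Theta(\cdot)-\Theta(\xi)|$ vanishes at $\xi$. By (17) and $\Theta(0)=0$, it is at least $\sqrt{\xi'}$ at one of the points $0$ and $\zeta$. Hence, it equals $\sqrt{\xi'}$ at some $\xi^-\in[0,\max\{\xi,\zeta\}]$. In both cases, $Ty^-=y$ and
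$$M(y^-)\le\max\{\xi,(\xi')^{1/\nu^2},\xi^{1/\nu}\}\le M(y)^{1/\nu}.$$

*Step 3: an infinite slow orbit.* Consider the nested compact sets
$$Z_n:=\big\{y\in[0,\eta]^2:\ M(y)\le\eta,\ \ M(T^ky)\ge\eta^{\nu^{k+1}}\text{ for }0\le k\le n\big\}.$$
To see that $Z_n$ is nonempty, choose $y\ne0$ with $M(y)\le\eta^{\nu^{n+1}}$. Take backward steps as long as $M<\eta^\nu$. By (18), all points obtained satisfy $M\le\eta$ and thus lie in $[0,\eta]^2$. The process must stop, because otherwise the contraction property of $T^2$ would force $y=0$.

Suppose that it stops after $i$ steps at the point $\hat y$. Then
$$\eta^\nu\le M(\hat y)\le M(y)^{\nu^{-i}}\le\eta^{\nu^{n+1-i}},$$
so $i\ge n$. Reading (18) forwards gives $M(T^k\hat y)\ge M(\hat y)^{\nu^k}\ge\eta^{\nu^{k+1}}$ for $k\le n$. Hence $\hat y\in Z_n$.

By compactness, some $(\xi_{-1},\xi_0)$ belongs to all $Z_n$. The corresponding iterates satisfy
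$$\max\{\xi_{k-1},\xi_k\}\ge\eta^{\nu^{k+2}}\qquad\text{for all }k\ge0.$$
Moreover, $\xi_k\le C\delta_k$, and the starting point tends to $w^*$ as $\eta\to0$. The order is therefore at most $\nu$. As $K$ does not depend on $\nu$, we may let $\nu\downarrow\sqrt{2d}$. □

We can now prove the main result. We abbreviate
$$\hat S(\gamma):=\frac{S(\gamma)}{\|\gamma\|\log^2\|\gamma\|}.$$

**Theorem 4.3**
Let $\Omega$ be as in Section 3, and let $c\ge0$.

(*i*) Over all relaxation functions with $\limsup_{\gamma\to0}\hat S(\gamma)\le c$, the supremum of the worst-case orders on $\mathcal P(\mathcal H_\Omega)$ is
$$\min\Big\{2,\sqrt{2+2\kappa_\Omega\sqrt c}\Big\}.$$

(*ii*) If $c>\kappa_\Omega^{-2}$, one of these relaxation functions makes the method q-quadratic on every problem in $\mathcal P(\mathcal H_\Omega)$.

(*iii*) If the method is q-quadratic on every problem in $\mathcal P(\mathcal H_\Omega)$, then $\liminf_{\gamma\to0}\hat S(\gamma)\ge\kappa_\Omega^{-2}$.

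*Proof*
Let $\limsup\hat S\le c$. For $c'>c$ and $\kappa>\kappa_\Omega$, Lemma 3.1 with $L=c'\log^2\xi$ gives
$$\|\phi_{\xi\mathbf e_1}\|_*\ge\xi^{\kappa\sqrt{c'}}$$
for small $\xi$. Thus Theorem 4.2(*ii*) applies with $\mathcal K=\mathcal K_\Omega$ and $d=1+\kappa_\Omega\sqrt c$. This is the upper bound in (*i*).

For $c=0$, the bound is attained by $\vartheta(\gamma,\tau)=\gamma$, by Theorem 4.1. For $c>0$, choose $0<\kappa<\kappa_\Omega$ and use the profiles of Lemma 3.2 to define
$$\vartheta(\gamma,\tau):=\gamma\,\phi^{L}(\tau),\qquad L=c\log^2\|\gamma\|,$$
with $\vartheta(0,\cdot):=0$. This is a relaxation function with $\hat S\le c$. It satisfies (11) with $d=\min\{2,1+\kappa\sqrt c\}$ for every problem in the class. Letting $\kappa\uparrow\kappa_\Omega$ proves (*i*). If $c>\kappa_\Omega^{-2}$, we can choose $\kappa$ with $\kappa\sqrt c\ge1$, which proves (*ii*).

For (*iii*), Theorem 4.2(*i*) gives $\|\phi_\gamma\|_*=O(\|\gamma\|)$ for $\mathcal K=\mathcal K_\Omega$. Suppose that $\hat S(\gamma)\le c'$ along a sequence $\gamma\to0$, where $0<c'<\kappa_\Omega^{-2}$. Choose $\kappa>\kappa_\Omega$ with $\kappa\sqrt{c'}<1$. Along this sequence, Lemma 3.1 gives $\|\phi_\gamma\|_*\ge\|\gamma\|^{\kappa\sqrt{c'}}$, a contradiction. □

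**Theorem 4.4**
Let $\ell\ge0$ be an integer, and let $\sigma\in[0,1]$. Consider either of the following settings.

(a) The problem class is $\mathcal P(C^\ell[0,1])$, and all relaxation functions are admitted.

(b) The problem class is $\mathcal P(\mathcal K)$ with $\Pi_\ell\subset\mathcal K\subset C^\ell[0,1]$, and only relaxation functions with at most $\ell$ sign changes are admitted.

Among the admitted functions with $S(\gamma)=O(\|\gamma\|^{1-\sigma})$, the largest worst-case order is
$$\min\Big\{2,\sqrt{2+2(\ell+1)\sigma}\Big\}.$$
Moreover, q-quadratic convergence on the whole class is possible with $S(\gamma)=O(\|\gamma\|^{\ell/(\ell+1)})$, and it requires
$$\liminf_{\gamma\to0}S(\gamma)\,\|\gamma\|^{-\ell/(\ell+1)}>0.$$

*Proof*
The slope bound makes $\phi_\gamma$ Lipschitz with constant $O(\|\gamma\|^{-\sigma})$. We use Lemma 3.3(*i*) and the space $C^\ell[0,1]$ in setting (a), and Lemma 3.3(*ii*) and the space $\Pi_\ell$ in setting (b). In both cases, Theorem 4.2(*ii*) applies with $d=1+(\ell+1)\sigma$, which gives the upper bound.

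Conversely, take $\vartheta=\gamma\phi^L$ with the profiles of Lemma 3.3(*iii*) and $L=\|\gamma\|^{-\sigma}$. This function is admitted in both settings and satisfies (11) with $d=\min\{2,1+(\ell+1)\sigma\}$. By Theorem 4.1, it attains the bound, and it is q-quadratic for $\sigma=1/(\ell+1)$.

Finally, q-quadratic convergence on the class implies, by Lemma 3.3 and Theorem 4.2(*i*),
$$c_\ell\max\{1,S(\gamma)/\|\gamma\|\}^{-\ell-1}\le\|\phi_\gamma\|_*\le C\|\gamma\|.$$
This proves the last assertion. □

**Remark 4.1**
The negative results concern iteration (4) with a relaxation function that is fixed before the problem is chosen. They do not apply to methods that adapt $\vartheta$ to the kernels, store information from earlier iterates, or add correction steps.

## 5. EXAMPLES

### 5.1. Relaxation functions from the literature

The function (1) satisfies $\int_0^1\|\vartheta\|\,d\tau\le\|\gamma\|^2/a$. Theorem 4.1 thus recovers the quadratic convergence result of [4] for regular problems. Theorem 4.4(b) with $\ell=0$ shows that no relaxation without sign changes can do the same with a slope that tends to zero, even for problems with constant kernels.

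The functions $\gamma$ and $\gamma e^{-5\tau}$, as well as (1) with $a=0$, have slope $O(\|\gamma\|)$. So does every relaxation function of class $C^2$, because $\partial_\tau\vartheta(0,\tau)=0$. By Theorems 4.1 and 4.3, all of these converge two-step quadratically on every regular problem, and their worst-case order is exactly $\sqrt2$.

This accounts for the local convergence with $a=0$, which was observed experimentally in [4]. Order $\sqrt2$ requires asymptotically twice as many iterations as order 2. Table I of [4] reports 12 iterations for $a=0$ and 7 for $a\ge1$.

### 5.2. A Legendre relaxation

Extend $P_N$ to real $N\ge0$ by linear interpolation in the index. Given a continuous function $N(\gamma)\ge0$ of small $\gamma\ne0$, put
$$\vartheta(\gamma,\tau):=\gamma\,P_{N(\gamma)}(\tau),\qquad\vartheta(0,\cdot):=0. \tag{19}$$

**Corollary 5.1**
If $N(\gamma)/\log(1/\|\gamma\|)\to\infty$ as $\gamma\to0$, then (19) makes the method q-quadratic on every regular problem with real analytic $f$ and $g$. For all $j\ge0$,
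$$\max_\tau\|\partial_\tau^j\vartheta(\gamma,\tau)\|\le2^j(N(\gamma)+1)^{2j}\,\|\gamma\|. \tag{20}$$
Conversely, every relaxation function that is q-quadratic on all these problems satisfies $\hat S(\gamma)\to\infty$.

*Proof*
Since $|P_N|\le1$, (19) is a relaxation function, and (20) is Markov's inequality. Each kernel $K$ is holomorphic in some ellipse $E_\rho$. Orthogonality and (B2) give
$$\int_0^1KP_{N(\gamma)}\,d\tau=O\big(\tilde\rho^{-N(\gamma)}\big)=O(\|\gamma\|).$$
Hence Theorem 4.1 applies with $d=2$.

For the converse, the proof of Theorem 4.3(*iii*) uses only the problems (14) with $K\in\mathcal K_\Omega$, and these are real analytic. Taking $\Omega=E_\rho$ gives $\liminf\hat S\ge\Lambda/\log^2\rho$ for every $\rho>1$. Now let $\rho\downarrow1$. □

For example, the choice $N(\gamma)=\log(1/\|\gamma\|)\log\log(1/\|\gamma\|)$ needs no knowledge of the domain of analyticity. By (20), every time derivative of this relaxation is $O(\|\gamma\|^{1-\epsilon})$ for every $\epsilon>0$, so there is no boundary layer.

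If the kernels are known to be holomorphic in $E_\rho$, the same proof works for $N(\gamma)=\theta\log(1/\|\gamma\|)$ with any $\theta>1/\log\rho$. Then $\limsup\hat S\le\theta^2$. The elementary function (19) thus comes within a factor arbitrarily close to $1/\Lambda\approx3.54$ of the optimal slope. For $\rho=4$ and $\|\gamma\|=10^{-6}$, this rule allows the degree $N=10$, with slope $1.1\cdot10^{-4}$. The function (1), with the value $a=0.5$ recommended in [4], has a slope of about $0.5$ at the same residual.

## 6. CONCLUSIONS AND OUTLOOK

We have determined how the worst-case local order of the inexact SQP method of [4] depends on the slope of the relaxation function. For regular problems with kernels holomorphic in $\Omega$, the threshold for quadratic convergence is $\kappa_\Omega^{-2}\|\gamma\|\log^2\|\gamma\|$. For kernels of class $C^\ell$, or for relaxations with at most $\ell$ sign changes, it is of order $\|\gamma\|^{\ell/(\ell+1)}$. Below these thresholds, the best order decreases continuously to $\sqrt2$, which every relaxation function achieves.

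Two points remain open. Theorem 4.3 does not decide q-quadratic convergence at $c=\kappa_\Omega^{-2}$. In addition, our analysis assumes exact integration and, following [4], uses the slope as a measure of the burden on the integrator. We have not run numerical experiments. Whether the small oscillations of (19) are cheaper for an adaptive integrator than the boundary layer of (1) is a separate question.
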